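# A Short Proof of the Karmarkar–Karp Bin-Packing Theorem, with Logarithmic Error

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Karmarkar and Karp proved that a bin-packing instance $I$ can be packed in polynomial time into $OPT(I)+O(\log^2 OPT(I))$ bins. We give a short, self-contained proof of a stronger statement: for an explicit list of $n$ pieces, a deterministic polynomial-time algorithm uses at most $OPT(I)+8\log_2 OPT(I)+11$ bins and $O(n^6)$ arithmetic operations. An error of this order was first obtained by Hoberg and Rothvoss, so our contribution is the proof. We first decide where in a bin each piece will lie, and only afterwards which bin it goes into. The proof needs no grouping or rounding of sizes, no ellipsoid method or multiplicative weights, and no partial coloring theorem.

## 2. Introduction

A bin-packing instance $I$ is a list of $n\ge1$ pieces with rational sizes $s_1,\dots,s_n\in(0,1]$. A packing distributes the pieces among bins, each receiving total size at most 1. We write $OPT(I)$ for the least possible number of bins, $A(I)$ for the number used by an algorithm $A$, $SIZE(I)$ for $\sum_i s_i$, and $m(I)$ for the number of distinct sizes. Logarithms are to base 2.

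Following the approximation scheme of Fernandez de la Vega and Lueker [8], Karmarkar and Karp [11] achieved additive error $O(\log^2 OPT(I))$. The simplest proofs we know are the textbook versions of theirs [12, 20]. They have four parts:

- solving a linear program with exponentially many variables, by the ellipsoid method or by multiplicative weights [15], with an approximate knapsack routine;
- grouping the sizes and estimating the resulting loss;
- a recursion on residual instances;
- inserting the small pieces.

Rothvoss [17] reduced the error to $O(\log OPT\cdot\log\log OPT)$, and Hoberg and Rothvoss [10] to $O(\log OPT)$. Both add randomized partial coloring and the gluing of small pieces to these tools. Constant error is now known to be NP-hard [14], and the gap of the linear program can be $\Omega(\sqrt{\log n/\log\log n})$ [16].

Here the first part is replaced by a one-paragraph count. The second and third are replaced by a single induction on intervals, followed by a greedy coloring. The fourth is kept.

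The closest earlier work is that of Doron-Arad [5]. He breaks the bins of a fractional packing into steps between partial loads, and encodes each step as a three-piece bin of a new instance. The Karmarkar–Karp algorithm has logarithmic error on such instances (see [7]). His Lemma 2.3 combined with that algorithm therefore already implies error $O(\log OPT)$ without partial coloring. We also take bins apart at their partial loads, but need neither the encoding nor the Karmarkar–Karp algorithm.

Several other ideas are borrowed. Assigning positions to pieces underlies the arc-flow model [19], and the greedy coloring of intervals is classical. Our induction is in the style of Beck and Fiala [3]. It preserves one equation per block, as in the work of Bohus [4] and of Bansal and Kulkarni [2] (see also [7, Theorem 8]), and it counts unsettled pieces as in [13]. Choosing bins by a knapsack computation goes back to Gilmore and Gomory [9]. Queue lengths serve as prices in network algorithms [1, 18]. The treatment of small pieces, and the linear grouping used only for result (3), come from [8].

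We measure time in arithmetic operations and comparisons. All algorithms are deterministic. The results are these.

1. **Main theorem.** In $O(n^6)$ operations one can achieve $A(I)\le OPT(I)+8\log OPT(I)+11$.
2. In $O(n^6)$ operations one can achieve $A(I)\le OPT(I)+8\log(m(I)+1)+11$.
3. For $0<\varepsilon\le\frac12$, in $O(n\log n+\varepsilon^{-13})$ operations one can achieve $A(I)\le(1+\varepsilon)OPT(I)+O(\log\frac1\varepsilon)$.

Result (1) implies the main theorem of [11]. In the cost model of that paper it takes time $O(n^7\log n)$, within the bound $O(n^8\log^3 n)$ given there. Results (2) and (3) are short consequences that cover the other two error bounds in the abstract of [11]. For (2), the time bound in [11] is better than ours when $m(I)$ is small.

## 3. Fractional Bin Packing

A *position* for piece $i$ is an interval $[a,a+s_i)\subseteq[0,1)$. A *layout* $x$ gives each piece finitely many positions, with nonnegative weights that sum to 1 for that piece. For $t\in[0,1)$, let $d_x(t)$ be the total weight, over all pieces, of the positions containing $t$. The *depth* of $x$ is $\max_t d_x(t)$. Since $\int_0^1 d_x(t)\,dt=SIZE(I)$, the depth is at least $SIZE(I)$.

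A piece is *settled* if it has only one position of positive weight. A layout is *integral* if every piece is settled.

**Example.** Take three pieces of size $\frac12$, and give each the positions $[0,\frac12)$ and $[\frac12,1)$ with weight $\frac12$. The depth is $\frac32$, while $OPT(I)=2$.

**Lemma 1.**

(a) A packing of $K$ copies of $I$ into $B$ bins yields a layout of $I$ of depth at most $B/K$.

(b) An integral layout of depth $D$ yields a packing into at most $D$ bins.

**Proof.** (a) Lay the contents of each bin end to end, starting at 0, and give each resulting position weight $1/K$. A bin contributes at most $1/K$ at any point.

(b) Take the positions in order of their left endpoints. Put each into a bin in which it meets no earlier position, opening a new bin only if there is no such bin. The positions in a bin are disjoint, so their lengths sum to at most 1. Suppose the $b$th bin is opened for a position starting at $a$. Each of the other $b-1$ bins holds a position that meets this one and starts no later, and which therefore contains $a$. Hence $b\le D$. ∎

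The only linear algebra we need is the following familiar form of Carathéodory's theorem.

**Lemma 2.** Given a nonnegative solution of $r$ linear equations in $N$ variables, one can find a nonnegative solution with at most $r$ nonzero variables in $O(Nr^3)$ operations.

**Proof.** Scan the variables in order, keeping the columns of the scanned positive variables linearly independent. If the next column creates a dependence, find it by Gaussian elimination, and move the solution along it until one of the variables involved falls to zero. The dependence was unique up to scale, so independence is restored. ∎

Our starting layout comes from the next theorem, which is proved in Section 6.

**Theorem 1.** In $O(n^5)$ operations one can pack $n^2$ copies of $I$ into at most $n^2(OPT(I)+2)$ bins.

## 4. Rounding and Elimination

### Rounding a Layout

We show that half of the pieces can be settled while $d_x$ rises by at most 4 at every point.

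**Lemma 3.** From a layout $x$ of $n$ pieces one can construct an integral layout $y$ such that
$$d_y(t)\le d_x(t)+4\lceil\log n\rceil+1\qquad\text{for all }t\in[0,1).$$

**Proof.** We use induction on $n$. If $n=1$, choose any position.

Let $n\ge2$. Give both endpoints of each position the weight of that position, so that the endpoints weigh $2n$ in all. Cut $[0,1)$ into *blocks* $[c_0,c_1),\dots,[c_{q-1},c_q)$ as follows. Put $c_0=0$. Let $c_j$ be the least $c$ such that the endpoints in $(c_{j-1},c]$ weigh more than 4, or 1 if there is no such $c$. Stop on reaching $c_q=1$. Then the endpoints in the interior of any block weigh at most 4. Also $4(q-1)<2n$, so $q\le\lceil n/2\rceil$.

The *load* of a block is the total weight of the positions that meet it. A position that meets a block but misses a point $t$ of that block has an endpoint in the block's interior. Hence
$$\text{load of the block containing }t\ \le\ d_x(t)+4. \tag{$*$}$$

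Now regard the weights as variables and impose $n+q$ equations: the weights of each piece sum to 1, and each block keeps its present load. Lemma 2 gives a layout $x'$ that satisfies these equations and has at most $n+q$ positive weights. Every piece has at least one positive weight, so at most $q$ pieces are unsettled. Moreover, $d_{x'}(t)$ is at most the load of the block containing $t$, so $(*)$ gives
$$d_{x'}(t)\le d_x(t)+4.$$

Leave the settled pieces where they are. If there are unsettled pieces, apply the induction hypothesis to the restriction of $x'$ to them. Since $\lceil\log\lceil n/2\rceil\rceil=\lceil\log n\rceil-1$, this adds at most a further $4(\lceil\log n\rceil-1)+1$ at each point. ∎

### Elimination of Small Pieces

Theorem 1 and Lemmas 1 and 3 already give error $4\lceil\log n\rceil+3$. The usual treatment of small pieces replaces $n$ by the total size.

**Theorem 2.** Let $S=\lceil SIZE(I)\rceil$. From a layout of $I$ of depth at most $D$ one can construct a packing into at most $D+8\log S+9$ bins.

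**Proof.** Call a piece *large* if its size exceeds $1/(S+1)$. There are fewer than $S(S+1)\le 2S^2$ large pieces. Restrict the layout to them. Lemmas 3 and 1(b) then pack them into at most
$$D+4\lceil\log 2S^2\rceil+1\le D+8\log S+9$$
bins.

Add the other pieces one at a time, opening a bin only when the piece fits nowhere. If this opens bin number $b+1$, then the first $b$ bins are each filled above $S/(S+1)$. Thus $bS/(S+1)<S$, so $b\le S$. In that case the number of bins is at most $S+1\le D+2$. ∎

Lemma 1(b) assembles new bins out of positions that came from many different bins. For this reason the $\Omega(\log^2 n)$ lower bound of [7] does not apply: it concerns methods that retain the bin patterns of the fractional solution.

## 5. The Algorithms

**ALGORITHM 1**

1. Pack $n^2$ copies of $I$ by Theorem 1.
2. Convert this packing into a layout of $I$ by Lemma 1(a).
3. Convert the layout into a packing of $I$ by Theorem 2.

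**Theorem 3 (main theorem).** ALGORITHM 1 satisfies
$$A(I)\le OPT(I)+8\log OPT(I)+11.$$
It performs $O(n^6)$ operations and runs in time polynomial in the length of the input.

**Proof.** The layout has depth at most $OPT(I)+2$, and $S\le OPT(I)$. Theorem 2 gives the bound on $A(I)$.

The layout has at most $n^3$ positions. The work is dominated by the calls on Lemma 2, in which the number $r$ of equations starts at $O(n)$ and decreases geometrically. These calls take $O(n^6)$ operations in all.

It remains to bound the lengths of the numbers. Sizes need only be added and compared. The weights lie in $[0,1]$ and start with denominator $n^2$. After each step of Lemma 2, the scanned positive variables have independent columns. By Cramer's rule, the weights then have a common denominator equal to the one at the start of the call, multiplied by a subdeterminant of a 0–1 matrix with $r$ rows. Each call therefore adds $O(r\log r)$ bits, for a total of $O(n\log n)$. Gaussian elimination can be carried out with all its entries equal to subdeterminants [6], so it obeys the same bound. ∎

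If multiplications and divisions are charged by the length of their operands, as in [11], the time is therefore $O(n^7\log n)$.

The rest of this section derives results (2) and (3), and is not needed for the main theorem. Steps applied to an empty instance are skipped.

Write $m=m(I)$, and let $b\in\mathbb Z^m$ count the pieces of each size in $I$.

**ALGORITHM 2**

1. Apply Theorem 1, obtaining $B$ bins. Let $a_j\in\mathbb Z^m$ count the pieces of each size in bin $j$.
2. The values $z_j=1/n^2$ satisfy $\sum_j z_ja_j=b$ and $\sum_j z_j=B/n^2$. By Lemma 2, replace them by a nonnegative solution with at most $m+1$ nonzero values.
3. For each $j$, fill $\lfloor z_j\rfloor$ bins according to the pattern $a_j$. Let $I'$ consist of the remaining pieces, and put $f_j=z_j-\lfloor z_j\rfloor$.
4. Lay out each pattern $a_j$ with $f_j>0$ end to end. Give each of its intervals weight $f_j$, shared equally among the pieces of $I'$ of that size. Pack $I'$ by Theorem 2.

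**Theorem 4.** ALGORITHM 2 performs $O(n^6)$ operations and satisfies $A(I)\le OPT(I)+8\log(m+1)+11$.

**Proof.** The pieces of $I'$ are counted by $\sum_j f_ja_j$, so Step 4 gives each of them total weight 1. The resulting layout has depth at most $\sum_j f_j\le m+1$, and hence $SIZE(I')\le m+1$. The total number of bins is at most
$$\sum_j\lfloor z_j\rfloor+\sum_j f_j+8\log(m+1)+9\le OPT(I)+8\log(m+1)+11.$$
There are $O(n^3)$ variables in Step 2 and $O(n^3)$ positions in Step 4, so the operation count is as before. ∎

The last algorithm has an integer parameter $\lambda\ge1$. Put $\delta=2^{-\lambda}$.

**ALGORITHM 3**

1. Sort the $N$ pieces of size greater than $\delta$ in nonincreasing order. Cut the list into groups of $k=\lceil\delta^2N/\lambda\rceil$ pieces, the last group possibly being shorter. Let $J$ consist of the first piece of each group other than the first group.
2. Pack $J$ by ALGORITHM 1. Take $k$ copies of this packing, and replace the copies of each piece of $J$ by the members of its group. Give each piece of the first group its own bin.
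3. Insert the remaining pieces in one pass through the bins. Move to the next bin, opening it if necessary, whenever the current piece does not fit.

**Theorem 5.** Let $0<\varepsilon\le\frac12$ and $\lambda=\lceil\log\frac1\varepsilon\rceil+c$, where $c$ is a sufficiently large integer constant. Then ALGORITHM 3 performs $O(n\log n+\varepsilon^{-13})$ operations and satisfies $A(I)\le(1+\varepsilon)OPT(I)+O(\log\frac1\varepsilon)$.

**Proof.** The instance $J$ has at most $\lambda/\delta^2$ pieces, which gives the operation count.

Each piece of $J$ is no larger than any of the $k$ pieces in the preceding group. Hence $k$ copies of $J$ fit into $OPT(I)$ bins. By Lemma 1(a) and Theorem 2,
$$OPT(J)\le OPT(I)/k+O(\lambda).$$
By Theorem 3, Step 2 therefore uses $OPT(I)+O(k\lambda)$ bins. Since $\delta N\le OPT(I)$, we have $k\lambda\le\delta\,OPT(I)+\lambda$.

If Step 3 opens a bin, all bins but the last are filled above $1-\delta$, so there are at most $(1+2\delta)OPT(I)+1$ bins. In either case $A(I)\le(1+O(\delta))OPT(I)+O(\lambda)$. ∎

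## 6. A Fractional Bin-Packing Algorithm

We now prove Theorem 1. For each piece $i$ keep a stack of copies of that piece, initially empty, and let $p_i$ denote its current height.

1. Repeat the following round $n^2$ times.

   (a) Put one new copy on every stack.

   (b) While there is a set $C$ of pieces with nonempty stacks such that $\sum_{i\in C}s_i\le1$ and $\sum_{i\in C}p_i\ge n$, move the top copy of each of these stacks into one new bin.

2. Give each copy that remains its own bin.

**Proof of Theorem 1.** Define the *price* of a copy to be its height in its stack when it is put there. The top copy of stack $i$ then always has price $p_i$.

Before and after each round, every set $C$ of pieces that fits into a bin satisfies $\sum_{i\in C}p_i<n$. Summing over the bins of an optimal packing gives $\sum_i p_i\le n\cdot OPT(I)$. The copies added in one round thus have total price
$$\sum_i(p_i+1)\le n\,(OPT(I)+1).$$
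Each bin filled in Step 1(b) takes away copies of total price at least $n$. So the $n^2$ rounds fill at most $n^2(OPT(I)+1)$ bins. At the end every $p_i$ is less than $n$, because a single piece fits into a bin. Step 2 therefore uses fewer than $n^2$ further bins.

The test in Step 1(b) is a knapsack problem with small integer prices. For $0\le j,v\le n$, let $F(j,v)$ be the least total size of a set $C\subseteq\{1,\dots,j\}$ with $\sum_{i\in C}p_i\ge v$. Then $F(0,0)=0$, $F(0,v)=\infty$ for $v>0$, and
$$F(j,v)=\min\bigl\{F(j-1,v),\ s_j+F(j-1,\max(0,v-p_j))\bigr\}.$$
A suitable $C$ exists exactly when $F(n,n)\le1$, and it is found by tracing back through the table. Each test takes $O(n^2)$ operations. There is one successful test for each bin of Step 1(b) and one unsuccessful test for each round. Since $OPT(I)\le n$, this makes $O(n^3)$ tests and $O(n^5)$ operations. ∎
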